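# Doubly-Robust Evaluation from Census Tables: Sharp Limits Even with Perfect Personas

Claude

*Autonomous unpublished manuscript*

## Abstract

Doubly-robust estimators combine LLM persona ratings with biased human ratings to estimate how a target population would rate a Generative AI system. Their guarantees require individual records from that population, yet persona panels are often built from census tables. We determine what such tables can deliver. Suppose that source raters have $d$ independent traits, importance weights are at most $B\ge2$, and all $k$-way tables of the target are known. Suppose also that changing trait $i$ moves the mean rating by at most $c_i$, where $\sum_i c_i^2\le\sigma^2$. We show that the tables determine the target mean of a rating in $[0,1]$ to within order

$$\min\Big\{1,\ \frac{\sigma\log B}{\sqrt{k+\log B}}\Big\}.$$

With $d\ge10k+\log_2B$ binary traits, we construct populations on which every estimator has error of this order, even with a perfect persona and unlimited human ratings. A table-calibrated estimator of doubly-robust form attains the rate as the number $N$ of source raters grows. We also prove a lower bound for unknown rater dropout. When $\log(NB)$ is at most a small multiple of $d$, correcting the persona's error from $N$ raters is at least as hard, in rate, as doing so from tables of order $\log N$.

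## 1 Introduction

An evaluation of a Generative AI (GenAI) system is *externally valid* if its conclusions carry over from the raters who were recruited to the people who will use the system. Guerdan et al. (2025) study two obstacles: the recruited raters differ from the users, and some of them drop out. Their estimator averages a persona-based prediction over the target population and corrects it with reweighted human ratings. It has a root-$N$ confidence interval if the product of its two nuisance errors is small enough.

That guarantee assumes a sample of complete records from the target. The same paper's experiments specify the target raters through census proportions of gender, race, age and education, listed one trait at a time. This is harmless in a simulation, where the simulated population is the target by definition. In a deployment, many populations share the published proportions, and a persona panel represents only one of them. It is natural to hope that finer cross-tabulations, better personas or more ratings would close the gap.

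In this work, we measure how far each of these resources goes when source traits are independent and weights are bounded by $B$. The answers are expressed through

$$\Psi(k):=\frac{\log B}{\sqrt{k+\log B}}.$$

Our contributions are as follows:

- **We find the worst-case value of $k$-way tables.** They determine the mean of a rating function with sensitivity $\sigma$ to within $6\sigma\Psi(k)$ (Theorem 3.1). Bounding the error by a product of $L^2$ norms gives $\sigma\sqrt{B/k}$, which is exponentially worse in its dependence on overlap.

- **We construct populations that attain this bound.** Given at least $10k+\log_2B$ binary traits, they look exactly independent in every $k$-way table. They defeat every estimator, even when the persona is perfect (Theorem 4.1a).

- **We separate what personas can and cannot repair.** Our estimator's error has one term for the tables and one for the persona's error, plus sampling noise (Theorem 3.2). For $\log(NB)$ at most a small multiple of $d$, unknown dropout forces the second term to decay only logarithmically in $N$, even if the target is fully known (Theorem 4.1b).

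- **We show that the assumptions matter.** The upper bound fails for general dependent sources. It also fails if overlap is measured only by relative entropy (Proposition 4.3).

## 2 Preliminaries

**Probabilistic Framework.** A rater has traits $X=(X_1,\dots,X_d)$, each with finitely many values. We hold the rated content fixed, so our lower bounds also apply to models that let it vary. The rater's rating is $Y\in[0,1]$, and $C\in\{0,1\}$ records whether it is submitted. As in Guerdan et al. (2025), $Y$ is independent of $C$ given $X$, and the law of $Y$ given $X$ is common to the source $P_s$ and the target $P_t$. Write

$$\mu_0(x)=\mathbb E[Y\mid X=x],\qquad \pi_0(x)=P_s(C=1\mid X=x),\qquad \omega_0=dP_t/dP_s .$$

**Evaluation Sampling Bias.** The source law of $X$ is a known product law, unless stated otherwise. The functions $\omega_0$ and $\pi_0>0$ are unknown and satisfy $\omega_0/\pi_0\le B$, where $B\ge2$. The *$k$-way tables* of a law are its marginals on all sets of at most $k$ traits, where $k\ge1$.

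*Example.* Take the gender and education proportions in the appendix of Guerdan et al. (2025), and let these traits be independent in the source. In the target, 49.5% are women and 38% hold a degree. These figures allow all degree holders to be men, and they also allow all of them to be women. Both populations have $\omega_0<3$. Let the mean rating be $0.6$ for men with a degree and women without one, and $0.5$ otherwise. The two target means are $0.5875$ and $0.5115$. Nothing learned about $\mu_0$ can tell us which is correct.

**Persona Quality.** Let $c_i(f)$ be the largest change in a function $f$ caused by changing trait $i$ alone. The *sensitivity* of $f$ is

$$\operatorname{sen}(f):=\Big(\sum_{i=1}^d c_i(f)^2\Big)^{1/2}.$$

For instance, a 1-Lipschitz function of $\sum_i w_ix_i$, with $x_i\in\{0,1\}$, has sensitivity at most $\|w\|_2$. The definition also permits interactions of every order.

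We give the analyst the mean persona rating $\hat\mu(x)\in[0,1]$ for every $x$, and assume

$$\operatorname{sen}(\hat\mu)\le\sigma,\qquad \operatorname{sen}(\mu_0-\hat\mu)\le\delta .$$

A perfect persona has $\hat\mu=\mu_0$, so $\delta=0$.

**Estimation Goal.** The analyst sees $\hat\mu$, the exact $k$-way tables of $P_t$, and $N$ independent source triples $(X,C,CY)$. The goal is to estimate $\theta_t:=\mathbb E_t[\mu_0(X)]$. Let

$$\mathcal R:=\inf_{\hat\theta}\ \sup\ \mathbb E|\hat\theta-\theta_t|,$$

where the supremum is over all instances above whose source is uniform on $\{0,1\}^d$. Estimators may be randomized. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, which we do not optimize. Logarithms are natural unless marked.

## 3 Methodology

We first describe two standard bounds (§3.1). We then give the sharp bound (§3.2) and an estimator based on it (§3.3). A function has *degree at most $j$* if it is a sum of functions of at most $j$ traits each. The $j$-way tables determine the mean of every such function.

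### 3.1 Baseline Bounds and Their Limitations

Let $P$ and $Q$ have the same $k$-way tables, and let both have density at most $B$ relative to $P_s$.

**Product of Errors.** The difference of the two densities is orthogonal to functions of degree at most $k$, and its $L^2(P_s)$ norm is at most $\sqrt{2B}$. The distance from $f$ to those functions is at most $\operatorname{sen}(f)/(2\sqrt{k+1})$ (Appendix A). The Cauchy–Schwarz argument behind double robustness therefore gives

$$|\mathbb E_Pf-\mathbb E_Qf|\le\operatorname{sen}(f)\sqrt{B/(2k+2)}.$$

**Concentration.** Marton's (1986) transport inequality, in its weighted form, gives

$$|\mathbb E_Pf-\mathbb E_Qf|\le\operatorname{sen}(f)\sqrt{2\log B}.$$

This makes no use of the tables. The first bound improves on it only when $k$ reaches order $B/\log B$.

### 3.2 A Sharp Bound for Tables

**Theorem 3.1.** *Let $B\ge2$ and $k\ge1$.*

*(a) Let $P_s$ be a product law. Let $P$ and $Q$ have the same $k$-way tables, and suppose that their densities relative to $P_s$ have second moment at most $B$ under $P_s$. Then, for every $f$,*

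$$|\mathbb E_Pf-\mathbb E_Qf|\le6\operatorname{sen}(f)\,\Psi(k).$$

*(b) Let $P_s$ be uniform on $\{0,1\}^d$, with $d\ge10k+\log_2B$. There is a law $P\le BP_s$ with the same $k$-way tables as $P_s$ and the following property. For every $\sigma>0$, some $f:\{0,1\}^d\to[0,1]$ has*

$$\operatorname{sen}(f)\le\sigma,\qquad \mathbb E_Pf=0,\qquad \mathbb E_sf\gtrsim\min\{1,\sigma\Psi(k)\}.$$

A density bounded by $B$ has second moment at most $B$. The two parts therefore match under either overlap condition.

For part (a), we resample a fraction of about $(\log B)/k$ of the traits. Concentration controls the resulting change in $f$, and resampling suppresses the interactions that the tables miss. For part (b), we build about $\log B$ phases on a circle. Each moves slowly when one trait changes, but is independent of any small set of traits. We then constrain the phases by an error-correcting code. Appendices A and B give the proofs.

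### 3.3 Table-Calibrated Estimator

Our estimator has the doubly-robust form of Guerdan et al. (2025). Let $\phi$ be the vector formed by an orthonormal basis, in $L^2(P_s)$, of the functions of degree at most $j$. We include the constant function in the basis and write $D_j$ for its size. Here $X_i$ denotes the trait vector of source rater $i$.

> **Algorithm 1: Table-Calibrated Estimator**
>
> **Input:** source sample, persona $\hat\mu$, $k$-way tables, bound $B$, integer $0\le j\le k$.
>
> 1. Choose any panel $Q\le BP_s$ that has the given tables.
> 2. Among $b\in[0,B]^N$ with $b_i=0$ whenever $C_i=0$, minimize
> $$I(b):=\Big\|\frac1N\sum_{i=1}^N b_i\phi(X_i)-\mathbb E_t\phi\Big\|_2 .$$
> 3. **Return** the projection onto $[0,1]$ of
> $$\mathbb E_Q\hat\mu+\frac1N\sum_{i=1}^N b_i\{Y_i-\hat\mu(X_i)\}.$$

Step 1 is feasible because $P_t$ qualifies. It is a linear program with one variable per trait combination, and we make no claim of efficiency for large $d$. Steps 1 and 2 do not use the values of the ratings.

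**Theorem 3.2.** *For every product source and every instance of §2, Algorithm 1 satisfies*

$$\mathbb E|\hat\theta-\theta_t|\le6\sigma\Psi(k)+12\delta\Psi(j)+2B\sqrt{D_j/N}.$$

The first term is the cost of using a synthetic panel. The second is the cost of correcting the persona, and it vanishes for a perfect persona. Given $\sigma$ and $\delta$, Markov's inequality turns the bound into a finite-sample confidence interval.

## 4 Lower Bounds

**Theorem 4.1.** *Let $B\ge2$. There is an absolute constant $c_0>0$ for which the following hold.*

*(a) If $d\ge10k+\log_2B$, then for every $N$,*

$$\mathcal R\gtrsim\min\{1,(\sigma+\delta)\Psi(k)\}.$$

*The bound $\min\{1,\sigma\Psi(k)\}$ already holds with a perfect persona and no dropout.*

*(b) If $N\ge2$ and $\log(NB)\le c_0d$, then*

$$\mathcal R\gtrsim\min\{1,\delta\Psi(\log N)\}=\min\Big\{1,\frac{\delta\log B}{\sqrt{\log(NB)}}\Big\}.$$

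*This holds even if the analyst is told that $P_t=P_s$.*

**Corollary 4.2.** *If $d\ge10k+\log_2B$, then*

$$\lim_{N\to\infty}\mathcal R\asymp\min\{1,(\sigma+\delta)\Psi(k)\}.$$

*For finite $N$, suppose that $2\le B\le N^{1/8}$ and $k+\log N\le c_1d$, where $c_1$ is a small absolute constant. With $\Lambda=\log(ed/\log N)$,*

$$\min\{1,(\sigma+\delta)\Psi(k)+\delta\Psi(\log N)\}\ \lesssim\ \mathcal R\ \lesssim\ (\sigma+\delta)\Psi(k)+\delta\sqrt\Lambda\,\Psi(\log N)+N^{-1/4}.$$

The finite-sample bounds differ by the factor $\sqrt\Lambda$ on one term and by the additive $N^{-1/4}$. The factor is bounded when the number $2^d$ of trait combinations is polynomial in $N$. We do not remove it in general.

**Finding 1: A perfect persona does not compensate for missing target records.** The two instances behind the perfect-persona bound give the data exactly the same law. An interval with 95% coverage on both must contain both target means with probability at least 90%. Its width is then at least of order $\min\{1,\sigma\Psi(k)\}$, whatever the sample size. This does not contradict the theorem of Guerdan et al. (2025). It shows that their sample of target records cannot be replaced by tables.

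**Finding 2: Tables begin to help at order $\log B$.** For $k\le\log B$, we have $\Psi(k)\asymp\sqrt{\log B}$, which concentration gives without any tables. Beyond that order, the error falls like $k^{-1/2}$. Take $\sigma=1$, a perfect persona and sufficiently many traits. A small worst-case error $\varepsilon$ then requires tables of order $\Theta(\log^2B/\varepsilon^2)$, and that order suffices.

**Finding 3: Overlap and low sensitivity do not replace the nuisance rate condition.** In Theorem 4.1(b), the target is known and dropout is the only source of bias. Better personas reduce the lower bound through $\delta$. More raters reduce it only through $\sqrt{\log(NB)}$, until $NB$ is exponential in $d$.

Since only $\log B$ enters Theorem 3.1, one might expect a bound on relative entropy to suffice. One might also expect the independence of source traits to be dispensable. Neither is true.

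**Proposition 4.3.**

*(a) Let $1\le k\le d/20$ and $\sigma>0$. There are a source law on $\{0,1\}^d$ and two targets, with densities at most $2$ and equal $k$-way tables, whose means of some $[0,1]$-valued $f$ with $\operatorname{sen}(f)\le\sigma$ differ by $\gtrsim\min\{1,\sigma\sqrt d\}$.*

*(b) For every $k$ and all sufficiently large $d$, there are two laws on $\{0,1\}^d$ with equal $k$-way tables and relative entropy at most $1$ from the uniform law. Their means of some $[0,1]$-valued $f$ with $\operatorname{sen}(f)\le1$ differ by at least a positive absolute constant.*

## 5 Related Work

**Persona Panels and Calibration.** Li et al. (2025) point out that census marginals do not determine a joint distribution of persona attributes. Adjusting a sample to known margins goes back to Deming and Stephan (1940) and Deville and Särndal (1992). Step 2 of Algorithm 1 is a standard balancing step (Zubizarreta, 2015; Hirshberg and Wager, 2021). The closest statistical work we know is that of Ben-Michael et al. (2024), who control calibration error through imbalance in higher-order interactions. Our contribution is the matching dependence on overlap and table order for functions of bounded sensitivity.

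**Limits of Doubly-Robust Estimation.** Robins and Ritov (1997) showed that unknown selection probabilities can prevent accurate estimation in high dimensions. Balakrishnan et al. (2023) and Jin and Syrgkanis (2025) prove optimality of first-order debiasing given only black-box error bounds. Gu et al. (2026) improve on the product rate in a related black-box model. These results assume that joint covariate records are observed. Theorem 4.1(b) is a quantitative bound of Robins–Ritov type. For the related problem of learning Lipschitz functions under log-concave laws, see Bizeul and Klartag (2025).

**Bounded Independence and Codes.** Theorem 3.1(a) sharpens Marton's (1986) inequality when marginals agree. Its ingredients are standard (McDiarmid, 1989; O'Donnell, 2014), and combining bounded independence with noise is a theme of Haramaty et al. (2018). Obtaining $k$-wise independence from codes is classical (Alon et al., 1986). Tietäväinen (1990) bounds covering radius in terms of dual distance. Our phase construction was suggested by the corresponding transference phenomenon for lattices (Banaszczyk, 1993). We are not aware of an earlier matching bound in both the density $B$ and the order $k$.

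## 6 Conclusion

With independent source traits and bounded weights, $k$-way tables leave a worst-case error of order $\min\{1,\sigma\Psi(k)\}$ once there are enough traits. No improvement of the persona removes it. Evaluations that draw personas from census tables therefore need either an allowance for this error or further assumptions about trait interactions. Our rates are worst-case statements, and the example in §2 illustrates the issue when traits are few. The exact finite-sample cost of dropout when $d\gg\log N$ remains open.

---

> Appendix A proves the upper bounds. Appendix B constructs the populations that tables cannot distinguish. Appendix C treats dropout. Appendix D proves Corollary 4.2 and Proposition 4.3.

## A Proofs of the Upper Bounds

### A.1 Notation and Standard Facts

Unlabeled expectations and norms in this appendix refer to the product law $P_s$. Put $\kappa=\log B\ge\log2$. We use three facts.

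1. *Bounded differences* (McDiarmid, 1989). For independent traits and real $\lambda$,
$$\log\mathbb Ee^{\lambda(f-\mathbb Ef)}\le\lambda^2\operatorname{sen}(f)^2/8.$$

2. *Entropy inequality.* For any probability density $w$ and any $g$,
$$\mathbb E[wg]\le\mathbb E[w\log w]+\log\mathbb Ee^g.$$
By Jensen's inequality, $\mathbb E[w\log w]\le\log\mathbb Ew^2$.

3. *Orthogonal decomposition* (O'Donnell, 2014, Chapter 8). We can write $f=\sum_{S\subseteq[d]}f_S$ with orthogonal terms, where $f_S$ depends only on $X_S$ and $\mathbb E[f\mid X_T]=\sum_{S\subseteq T}f_S$. Moreover,
$$\sum_S|S|\,\|f_S\|_2^2=\sum_i\mathbb E\operatorname{Var}(f\mid X_{-i})\le\operatorname{sen}(f)^2/4.$$

### A.2 Approximation Under All Admissible Weights

**Lemma A.1.** *For every $f$ and integer $j\ge0$, there is a function $p$ of degree at most $j$, with $\|p\|_2\le\|f\|_2$, such that*

$$\mathbb E[w|f-p|]\le3\operatorname{sen}(f)\Psi(j)$$

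*for every probability density $w$ with $\mathbb Ew^2\le B$.*

*Proof.* Let $\tau=\min\{1,\kappa/(2j+2)\}$. Form a random set $J$ by including each trait independently with probability $\tau$. Define

$$Tf:=\mathbb E_J\,\mathbb E[f\mid X_{J^c}]=\sum_S(1-\tau)^{|S|}f_S,\qquad p:=\sum_{|S|\le j}(1-\tau)^{|S|}f_S .$$

Orthogonality gives $\|p\|_2\le\|f\|_2$.

Fix $J$, and put $g_J=f-\mathbb E[f\mid X_{J^c}]$ and $s_J^2=\sum_{i\in J}c_i(f)^2$. Applying Fact 1 conditionally on $X_{J^c}$ gives $\mathbb Ee^{\lambda|g_J|}\le2e^{\lambda^2s_J^2/8}$. By Fact 2, for $\lambda>0$,

$$\lambda\,\mathbb E[w|g_J|]\le\kappa+\log2+\lambda^2s_J^2/8\le2\kappa+\lambda^2s_J^2/8.$$

Optimizing over $\lambda$ gives $\mathbb E[w|g_J|]\le s_J\sqrt\kappa$. Since $\mathbb E_Js_J^2=\tau\operatorname{sen}(f)^2$, averaging over $J$ yields

$$\mathbb E[w|f-Tf|]\le\operatorname{sen}(f)\sqrt{\tau\kappa}.\tag{1}$$

If $\tau=1$, then $Tf=p$ and $j\le\kappa/2$. In this case $\sqrt\kappa\le\sqrt{3/2}\,\Psi(j)$, and (1) proves the lemma.

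If $\tau<1$, then $(1-\tau)^{j+1}\le B^{-1/2}$. Cauchy–Schwarz and Fact 3 give

$$\mathbb E[w|Tf-p|]\le\sqrt B\,(1-\tau)^{j+1}\frac{\operatorname{sen}(f)}{2\sqrt{j+1}}\le\frac{\operatorname{sen}(f)}{2\sqrt{j+1}}.$$

Adding (1), the total is at most $\operatorname{sen}(f)(\kappa/\sqrt2+1/2)/\sqrt{j+1}$. This is at most $3\operatorname{sen}(f)\Psi(j)$, because $\kappa\ge\log2$ and $j+\kappa\le3(j+1)$. ∎

*Proof of Theorem 3.1(a).* Take $j=k$ in Lemma A.1. The tables give $\mathbb E_Pp=\mathbb E_Qp$. Apply the lemma to each of the two densities. ∎

### A.3 Proof of Theorem 3.2

Put $\epsilon=B\sqrt{D_j/N}$. If $\epsilon>1$, the claim is trivial, so assume $\epsilon\le1$. Let $e=\mu_0-\hat\mu$. Projection onto $[0,1]$ cannot increase the error, and the error before projection is

$$\underbrace{\mathbb E_Q\hat\mu-\mathbb E_t\hat\mu}_{T_1}+\underbrace{\frac1N\sum_ib_ie(X_i)-\mathbb E_te}_{T_2}+\underbrace{\frac1N\sum_ib_i\{Y_i-\mu_0(X_i)\}}_{T_3}.$$

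**Analyzing $T_1$ and $T_3$.** Theorem 3.1(a) gives $|T_1|\le6\sigma\Psi(k)$. Given all $(X_i,C_i)$, the summands of $T_3$ are independent and centered. Hence $\mathbb E|T_3|\le B/\sqrt N\le\epsilon$.

**Analyzing $T_2$.** The weights $\alpha_i=C_i\omega_0(X_i)/\pi_0(X_i)$ are feasible in Step 2, and $\mathbb E[\alpha_i\phi(X_i)]=\mathbb E_t\phi$. Since $\mathbb E\|\phi\|_2^2=D_j$, we have

$$\mathbb EI(b)\le\mathbb EI(\alpha)\le\epsilon.$$

The basis contains the constant function, so also $N^{-1}\sum_ib_i\le1+I(b)$.

Apply Lemma A.1 to $e$. Write $e=p+r$ and $\eta=3\delta\Psi(j)$. Since $\|p\|_2\le1$, the contribution of $p$ to $T_2$ is at most $I(b)$ in absolute value. The lemma also gives $\mathbb E_t|r|\le\eta$.

It remains to control $r$ under the data-dependent weights. Let $E=\{|r|>\eta\}$. If $P_s(E)\ge1/B$, the density $\mathbf 1_E/P_s(E)$ would contradict the lemma. Thus $P_s(E)<1/B$, and $B\mathbf 1_E$ is dominated by a probability density bounded by $B$. The lemma then gives $B\,\mathbb E[|r|\mathbf 1_E]\le\eta$. Therefore

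$$\mathbb E\Big[\frac1N\sum_ib_i|r(X_i)|\Big]\le\eta\,\mathbb E\Big[\frac1N\sum_ib_i\Big]+B\,\mathbb E[|r|\mathbf 1_E]\le3\eta .$$

We conclude that $\mathbb E|T_2|\le\epsilon+4\eta$. Adding the three bounds proves the theorem. ∎

## B Populations That Tables Cannot Distinguish

Here $P_s$ is uniform on $\{0,1\}^d$, and $\operatorname{dist}$ is Hamming distance.

### B.1 Proof of Theorem 3.1(b)

Set

$$m=\lfloor\log_2B\rfloor,\qquad \ell=\lceil10k/m\rceil,\qquad n=\lfloor d/(m\ell)\rfloor .$$

We have $m\ell\le10k+m\le d$. Hence $n\ge1$ and $n\ge d/(20k+2m)$. Choose disjoint blocks $x_{ai}$ of $n$ traits each, for $a\le m$ and $i\le\ell$. Any remaining traits are unused.

**Phases.** List $\{0,1\}^n$ in order of Hamming weight, breaking ties arbitrarily. Let $R(y)\in\{0,\dots,2^n-1\}$ be the position of $y$ in the list. Each weight class has at most $2^n/\sqrt n$ members, so changing one bit changes $R$ by at most $2\cdot2^n/\sqrt n$. Define

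$$\Theta_a(x)=2^{-n}\sum_{i=1}^{\ell}R(x_{ai})\bmod1,\qquad z_a(x)=\mathbf 1\{\Theta_a(x)\ge1/2\}.$$

These have two properties.

- Changing one trait moves at most one phase, by at most $2/\sqrt n$ in distance on the circle $\mathbb R/\mathbb Z$.
- Under $P_s$, the phases are independent and uniform on the grid $2^{-n}\mathbb Z/\mathbb Z$. The bit $z_a$ remains uniform after conditioning on all traits outside any one of its $\ell$ blocks.

**Code.** Let $\mathcal D$ be a maximal linear subspace of $\mathbb F_2^m$ whose nonzero vectors all have weight greater than $m/10$. By maximality, the balls of radius $m/10$ about $\mathcal D$ cover $\mathbb F_2^m$. Each ball has at most $2^{H(1/10)m}\le2^{m/2}$ points, where $H$ is binary entropy. Thus $|\mathcal D^\perp|=2^m/|\mathcal D|\le2^{m/2}$.

Let $A=\{x:z(x)\in\mathcal D^\perp\}$, and let $P$ be uniform on $A$. Since $z$ is uniform under $P_s$,

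$$\frac{dP}{dP_s}(x)=|\mathcal D|\,\mathbf 1_A(x)=\sum_{u\in\mathcal D}(-1)^{u\cdot z(x)}.\tag{2}$$

This density is at most $2^m\le B$.

**The tables agree.** Fix a set $S$ of at most $k$ traits and a nonzero $u\in\mathcal D$. The bits $z_a$ with $u_a=1$ involve more than $m\ell/10\ge k$ blocks. One of these blocks is disjoint from $S$. Averaging over that block gives $\mathbb E_s[(-1)^{u\cdot z}\mid X_S]=0$. By (2), $P$ and $P_s$ have the same marginal on $S$.

**The populations are far apart.** Fix $y\in\mathcal D^\perp$. Let $\rho_a(x)$ be the circular distance from $\Theta_a(x)$ to the grid points in the half-circle specified by $y_a$. Half of the grid has distance zero, and each positive distance $i2^{-n}$ occurs at most twice. Hence

$$\mathbb E_se^{-40\rho_a}\le\frac12+2\cdot2^{-n}\sum_{i\ge1}e^{-40i2^{-n}}\le0.55 .$$

By independence, Markov's inequality and a union bound over $y$,

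$$P_s\Big(\text{some }y\in\mathcal D^\perp\text{ has }\sum_a\rho_a\le m/400\Big)\le\big(\sqrt2\cdot0.55\cdot e^{1/10}\big)^m\le\frac78 .$$

Outside this event, moving $x$ into $A$ requires a total phase movement greater than $m/400$. Therefore

$$P_s\big(\operatorname{dist}(X,A)\ge m\sqrt n/800\big)\ge1/8 .$$

Take $f(x)=\min\{1,\sigma\operatorname{dist}(x,A)/\sqrt d\}$. Then $\operatorname{sen}(f)\le\sigma$ and $\mathbb E_Pf=0$. Since $m\asymp\log B$,

$$\mathbb E_sf\ge\frac18\min\Big\{1,\frac{\sigma m}{800\sqrt{20k+2m}}\Big\}\gtrsim\min\{1,\sigma\Psi(k)\}.\qquad∎$$

### B.2 Proof of Theorem 4.1(a)

Take $P$ and $f$ from Theorem 3.1(b). Let $C\equiv1$, let $Y$ be Bernoulli with mean $f(X)$, and let $\hat\mu=f$. The targets $P_t=P$ and $P_t=P_s$ are both admissible, and they give the analyst's input the same law. For one of them, the expected error is at least half the difference of the target means. This proves the bound $\min\{1,\sigma\Psi(k)\}$.

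Now repeat the argument with $\hat\mu\equiv0$ and with $f$ of sensitivity at most $\delta$. This gives $\min\{1,\delta\Psi(k)\}$. The larger of the two bounds proves the claim. ∎

## C The Cost of Unknown Dropout

Let $v(r)$ be the fraction of $\{0,1\}^d$ in a Hamming ball of radius $r$.

**Lemma C.1.** *There is an absolute constant $K$ such that, if $1\le L\le d/144$ and $r\ge d/2-\sqrt{dL}$ is an integer, then*

$$v(r+1)\le\big(1+K\sqrt{L/d}\big)v(r).$$

*Proof.* We may assume $r<d$. Put $h=\lceil\sqrt{d/L}\rceil\le2\sqrt{d/L}$. Every integer $i$ with $r-h<i\le r$ satisfies $i\ge d/2-3\sqrt{dL}\ge d/4$. For such $i$,

$$\binom d{i+1}\Big/\binom di=\frac{d-i}{i+1}\le1+24\sqrt{L/d}.$$

Multiplying at most $h$ of these ratios gives $\binom d{r+1}\le e^{48}\binom di$. Summing over the $h$ values of $i$ gives $h\{v(r+1)-v(r)\}\le e^{48}v(r)$. ∎

*Proof of Theorem 4.1(b).* Let $P_t=P_s$ be uniform and let $\hat\mu\equiv1/2$.

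**Choosing two radii.** Put $M=10^6N^2$ and $L=\log(8MB)$. Then $L\le14\log(NB)\le14c_0d$. Let $r$ be the least integer with $v(r)\ge e^{-L}$, and set

$$q=\Big\lfloor\frac{\log(4B)}{2K}\sqrt{d/L}\Big\rfloor .$$

For small enough $c_0$, we have $q\ge1$, $L\le d/144$ and $M\le2^d$. Hoeffding's inequality gives $r\ge d/2-\sqrt{dL/2}$, so $r-1\ge d/2-\sqrt{dL}$. Applying Lemma C.1 $q+1\le2q$ times, starting from $r-1$, shows that $v(r+q)\le4Be^{-L}$. Thus

$$Mv(r)\ge\frac1{8B},\qquad Mv(r+q)\le\frac12 .\tag{3}$$

**A random instance.** Declare each point of the cube a *center* independently with probability $M2^{-d}$. Let $A$ be the union of the radius-$r$ balls about the centers. Define

$$G(x)=\min\{1,\operatorname{dist}(x,A)/q\},\qquad \pi_0(x)=\begin{cases}1,&x\in A,\\1/B,&x\notin A,\end{cases}$$

with $G\equiv1$ if there are no centers. Both $G(x)$ and $\pi_0(x)$ depend only on the centers in the ball $\mathcal B(x)$ of radius $r+q$ about $x$.

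Let $a=\Pr(x\in A)$ and $g=\mathbb EG(x)$, where the randomness is in the centers. Neither depends on $x$. By (3),

$$a\ge1-e^{-1/(8B)}\ge\frac1{16B},\qquad g\ge\frac12.$$

Since $G$ vanishes on $A$,

$$g_0:=\frac{\mathbb E[\pi_0(x)G(x)]}{\mathbb E\pi_0(x)}=\frac g{1+a(B-1)},\qquad\text{so}\qquad g-g_0\ge\frac1{66}.$$

Put $\gamma=\min\{1/2,\delta q/\sqrt d\}$. Under hypothesis $\pm$, let $Y$ be Bernoulli with mean

$$\mu_\pm(x)=\tfrac12\pm\gamma\{G(x)-g_0\}.$$

Every realization is admissible: $\mu_\pm\in[0,1]$, $1/\pi_0\le B$ and $\operatorname{sen}(\mu_\pm-\hat\mu)\le\gamma\sqrt d/q\le\delta$.

**The hypotheses are nearly indistinguishable.** For a single rater at $x$, average over the centers. The definition of $g_0$ makes the probability of $\{C=1,Y=1\}$ equal to $\mathbb E\pi_0(x)/2$ under both hypotheses. If each rater had an independent set of centers, the two data laws would therefore coincide.

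We couple that experiment with the real one. Given $X_1,\dots,X_N$, draw $N$ independent sets of centers. Build a common set by deciding the status of each point from set $i$, where $i$ is the first index whose ball $\mathcal B(X_i)$ contains the point. For points in no ball, use set 1. The common set has the correct law and is independent of the $X_i$.

The common set agrees with set $i$ on $\mathcal B(X_i)$ for every $i$, unless some point of an intersection $\mathcal B(X_i)\cap\mathcal B(X_{i'})$ with $i\ne i'$ is a center in set $i$ or set $i'$. By (3), this has probability at most

$$\binom N2\,2M\,v(r+q)^2\le\frac{N(N-1)}{4M}.\tag{4}$$

The two mixture laws of the data are thus within total variation distance $N^2/(2M)<0.01$.

**The target means are separated.** Let $\bar G=2^{-d}\sum_xG(x)$. The same coupling with two raters gives

$$\operatorname{Var}(\bar G)=\mathbb E[G(X_1)G(X_2)]-g^2\le\frac1{2M}.$$

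By Chebyshev's inequality, $\bar G-g_0\ge1/132$ with probability at least $0.99$. On that event, the target mean is at least $1/2+\gamma/132$ under $+$ and at most $1/2-\gamma/132$ under $-$.

For any estimator, the total variation bound gives $\Pr_+(\hat\theta\le1/2)+\Pr_-(\hat\theta>1/2)\ge0.99$. Under one hypothesis, the error is therefore at least $\gamma/132$ with probability at least $0.48$. Hence $\mathcal R\ge\gamma/300$. Finally, $q/\sqrt d\gtrsim\log B/\sqrt{\log(NB)}$, which proves the claim. ∎

## D Remaining Proofs

### D.1 Proof of Corollary 4.2

The risk $\mathcal R$ is nonincreasing in $N$ and at most $1$. The limit statement follows from Theorem 4.1(a) and from Theorem 3.2 with $j=k$.

For finite $N$ and small $c_1$, both parts of Theorem 4.1 apply and give the lower bound. For the upper bound, put

$$j_N=\Big\lfloor\frac{\log N}{25\Lambda}\Big\rfloor,\qquad j=\min\{k,j_N\}.$$

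For $j\ge1$, we have $D_j=\sum_{i\le j}\binom di\le(ed/j)^j$, and this last expression increases for $j\le d$. Since $\Lambda\ge1$,

$$\log D_j\le\frac{\log N}{25\Lambda}\{\Lambda+\log(25\Lambda)\}\le\frac{\log N}4 .$$

The same bound is immediate for $j=0$. The last term in Theorem 3.2 is therefore at most $2N^{-1/4}$. Also $j_N+\log B\gtrsim(\log N+\log B)/\Lambda$, so

$$\Psi(j)\lesssim\Psi(k)+\sqrt\Lambda\,\Psi(\log N).$$

Substituting into Theorem 3.2 completes the proof. ∎

### D.2 Proof of Proposition 4.3

Let $U$ be the uniform law.

**Part (a).** Apply Theorem 3.1(b) with density bound $2^{\lfloor d/2\rfloor}$, for which $\Psi(k)\asymp\sqrt d$. Let $P$ be the resulting law. Take $(U+P)/2$ as the source, and take $U$ and $P$ as the targets.

**Part (b).** We may assume $k\ge3$ and code the traits as $\pm1$. Put $Z=d^{-1/2}\sum_ix_i$ and

$$h=\tfrac12\{\sin2Z-\lambda\sin Z\},\qquad \lambda=\frac{\mathbb E_U[Z\sin2Z]}{\mathbb E_U[Z\sin Z]} .$$

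By the central limit theorem and uniform integrability, $\lambda\to2e^{-3/2}<1/2$, and $\mathbb E_Uh^2$ tends to a positive absolute constant. For large $d$, we have $|h|\le3/4$, and $f=1/2+h/4$ has sensitivity at most $1$.

By symmetry, $\mathbb E_U[h\prod_{i\in S}x_i]$ depends only on $|S|$. Call it $a_{|S|}$. Oddness of $h$ gives $a_0=a_2=0$, and the choice of $\lambda$ gives $a_1=0$. For $3\le j\le k$, Parseval's identity gives $|a_j|\le\binom dj^{-1/2}=O_k(d^{-3/2})$.

Let $U_i$ be the product law in which every trait has mean $i/k$, for $0\le i\le k$. Solve the Vandermonde system

$$\sum_{i=0}^k t_i\,(i/k)^j=a_j,\qquad0\le j\le k,$$

with the convention $0^0=1$. Since $a_0=0$, the positive and negative parts of $t$ have a common total $\epsilon$, and $\epsilon=O_k(d^{-3/2})$. Define

$$P=\frac{(1+h)U+\sum_it_i^-U_i}{1+\epsilon},\qquad Q=\frac{U+\sum_it_i^+U_i}{1+\epsilon}.$$

These are probability laws. They have equal moments of every order up to $k$, and hence equal $k$-way tables. By convexity, each has relative entropy from $U$ at most $\log(7/4)+\epsilon d\log2$, which is below $1$ for large $d$. Finally,

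$$\mathbb E_Pf-\mathbb E_Qf=\tfrac14\,\mathbb E_Uh^2+O(\epsilon),$$

which is bounded below by a positive absolute constant for large $d$. ∎
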